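# Exact tail decay and dependence classes of angular-radial models in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular-radial models give the radius a gamma tail in each direction, with a rate set by the gauge of a limit set. We study the resulting joint tail in any dimension, for a bounded threshold and a continuous, positive angular weight. For the pairwise gauge of Leonelli and Gamerman we obtain the exact decay of the joint survivor of every subset of components, at every admissible parameter value, with explicit rate and constant, together with the extreme value limit of the copula. After reparametrization the admissible values form the forest polytope, and its active constraints determine which subsets are asymptotically dependent. For general limit sets whose marginal caps satisfy a doubling condition, including all convex and all subanalytic ones, a ratio of volumes gives a necessary and sufficient condition for asymptotic dependence. Finally, a bounded threshold is incompatible with exactly exponential margins for every pairwise gauge other than that of independence. For any admissible gauge, however, a tail whose marginal survivors stay below a fixed fraction of the exponential one can be completed to a density with exactly exponential margins, by letting the threshold diverge in at most $d$ directions.

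## 1 Introduction

The probability that several pollutants, or several rivers, reach high levels on the same day usually has to be extrapolated from a model. Angular-radial models do this on exponential margins, by fitting an exponential or gamma tail to the radius in each direction (Mackay and Jonathan, 2023; Wadsworth and Campbell, 2024). The rate of that tail is the gauge of a limit set, which describes joint probabilities on the logarithmic scale (Nolde and Wadsworth, 2022). Whether the fitted copula is asymptotically dependent, and whether the model has the margins assumed of it, depend on factors that this scale does not record.

Leonelli and Gamerman (2026, Proposition 3 and Section S1.2) compute these factors for their self-thresholding angular-radial (STAR) model. In two dimensions they find a factor $t^{-1}$ in the joint and marginal survivors, and deduce a positive lower bound for the tail dependence coefficient at the boundary of the parameter space. In $d$ dimensions they find a factor $t^{-(d-1)}$ under two hypotheses. For the full vector they assume a unique conical optimum. For the margins they assume that the limit set meets the upper faces of the unit cube only on the axes. The second hypothesis fails whenever some pair is asymptotically dependent, and subsets of intermediate size are not treated. Admissibility and the decay rates are evaluated on a grid.

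Other work relates the dependence class to the shape of the limit set. Balkema and Nolde (2010) show that a blunt shape implies asymptotic independence, and Balkema and Nolde (2012) give criteria for asymptotic dependence of homothetic densities. Engelke et al. (2019, Proposition 2) compute the tail dependence coefficient of symmetric bivariate scale mixtures on the sphere of a norm. Lee and Wadsworth (2025) treat the bivariate truncated gamma model with a piecewise smooth gauge. They give sufficient conditions for each class, and upper and lower bounds on the coefficient for pointy limit sets. They also ask whether the model can be adapted so that its margins are correct.

This paper removes both hypotheses from the result of Leonelli and Gamerman. It extends the result to every subset and every gamma shape, and gives the rates, the constants and the limit of the copula explicitly (Propositions 1 and 2). The asymptotic argument applies to any gauge with conical contact, and replaces the bounds of Lee and Wadsworth by the exact coefficient (Proposition 3). Without conical contact, we characterize both dependence classes under a doubling condition (Proposition 4). Section 4 addresses the question about margins. All proofs are in Section S1.

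## 2 The angular-radial model

Throughout, $d\ge2$, $C$ is a nonempty subset of $\{1,\dots,d\}$, $\mathbf 1_S$ is the indicator vector of a set $S$, and $e_j=\mathbf 1_{\{j\}}$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is eventually bounded away from zero and infinity. A subscript $\{j\}$ is shortened to $j$.

### 2.1 The radial tail

Let $g$ be continuous and homogeneous of order one on $\mathbb R_+^d=[0,\infty)^d$, and let $G=\{g\le1\}$. We call $g$ an *admissible gauge* if $g(x)\ge\|x\|_\infty$ and $G$ meets each hyperplane $\{x_j=1\}$. We study random vectors $E$ on $\mathbb R_+^d$ whose density equals

$$f_0(x)=\beta(x)\,g(x)^{\alpha-d}e^{-g(x)}\qquad\text{for }\|x\|_1>\bar\rho. \tag{1}$$

Here $g$ is admissible, $\alpha>0$ and $\bar\rho<\infty$. The angular weight $\beta$ is homogeneous of order zero, and continuous and positive on the closed unit simplex. The density on $\{\|x\|_1\le\bar\rho\}$ is arbitrary.

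Under (1), the radius $R=\|E\|_1$ given the angle $E/R=w$ has a gamma tail with shape $\alpha$ and rate $g(w)$. This is the truncated gamma model of Wadsworth and Campbell (2024). The STAR model, under the continuity and positivity assumptions of its tail decay result, is the case $\alpha=1$. Constant $\beta$ gives a homothetic tail.

### 2.2 The pairwise gauge

The gauge of Leonelli and Gamerman (2026) is

$$g(x)=\|x\|_1-\sum_{j<k}D_{jk}(x_j,x_k),\qquad D_{jk}(a,b)=(a+b)\,\frac{\bar\chi_{jk}\,\tau^{1+\nu_{jk}(w)}}{1+\bar\chi_{jk}\,\tau^{1+\nu_{jk}(w)}}, \tag{2}$$

where $w=a/(a+b)$, $\tau=\min(a,b)/\max(a,b)$ and $D_{jk}(0,0)=0$. The parameters are numbers $\bar\chi_{jk}\in[0,1]$ and positive continuous functions $\nu_{jk}$ on $[0,1]$. For unordered pairs $\{j,k\}$ and sets $S$, put

$$\theta_{jk}=\frac{2\bar\chi_{jk}}{1+\bar\chi_{jk}},\qquad \delta_{jk}=\frac{\bar\chi_{jk}\{1-\bar\chi_{jk}+2\nu_{jk}(1/2)\}}{(1+\bar\chi_{jk})^2},\qquad \gamma(S)=|S|-\sum_{\{j,k\}\subseteq S}\theta_{jk}. \tag{3}$$

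Then $\gamma(S)=g(\mathbf 1_S)$. Both $\theta_{jk}$ and $\delta_{jk}$ are nonnegative, and they vanish exactly when $\bar\chi_{jk}=0$.

### 2.3 Dependence summaries

Let $Q_C=\{x\in\mathbb R_+^d:x_j\ge1,\ j\in C\}$. The residual tail dependence coefficient of Ledford and Tawn (1996) is given by $1/\eta_C=\min_{Q_C}g$ (Nolde and Wadsworth, 2022). We denote the set of minimizers by $M_C$.

The margins of (1) need not be exponential, so we define the dependence class through the copula. Let $\bar F_j(t)=P(E_j>t)$ and $U_j=\bar F_j(E_j)$, and put

$$\chi_C(q)=\frac{P(U_j<1-q,\ j\in C)}{1-q},\qquad \ell(x)=\lim_{u\downarrow0}\frac{P(U_j<ux_j\text{ for some }j)}{u}.$$

A subset $C$ is *asymptotically independent* if $\chi_C(q)\to0$ as $q\to1$, and *asymptotically dependent* if $\liminf\chi_C(q)>0$. We write $\chi_C$ for the limit when it exists. The stable tail dependence function $\ell$, when it exists on $(0,\infty)^d$, determines the extreme value limit of the copula.

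## 3 Extremal dependence properties

### 3.1 Admissibility and dependence coefficients

For the pairwise gauge, both admissibility and the coefficients $\eta_C$ are decided at the vertices of the unit cube.

**Proposition 1.** *The function (2) is an admissible gauge if and only if $\gamma(S)\ge1$ for every nonempty $S$. In that case, for every $C$,*

$$\frac1{\eta_C}=\min_{S\supseteq C}\gamma(S), \tag{4}$$

*and $M_C=\{\mathbf 1_S:S\in\mathcal S_C\}$, where $\mathcal S_C$ is the family of sets attaining this minimum.*

The conditions $\theta_{jk}\ge0$ and $\sum_{\{j,k\}\subseteq S}\theta_{jk}\le|S|-1$ describe the forest polytope, the convex hull of the forests on $d$ vertices (Edmonds, 1971). They do not involve the functions $\nu_{jk}$. In particular, a common value $\bar\chi$ is admissible exactly when $\bar\chi\le1/(d-1)$.

By (4), a pair keeps its bivariate coefficient $(1+\bar\chi_{jk})/2$ exactly when no set containing it has a smaller value of $\gamma$. For the trivariate parameters $(0.5,0.4,0.4)$ the full set has $\gamma=25/21$, so every pair has $\eta=0.84$, the value that Leonelli and Gamerman obtain numerically. When the pairs with $\bar\chi_{jk}>0$ form a tree, (2) is a tree gauge of Papastathopoulos and Wadsworth (2026), who study joint extremes at the level of the limit set. Proposition 1 allows any graph.

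### 3.2 Joint tail decay

For nonempty $S$, define a piecewise linear function and a measure on $\mathbb R^S$ by

$$h_S(v)=\sum_{j\in S}v_j-\sum_{\{j,k\}\subseteq S}\big\{\theta_{jk}\min(v_j,v_k)-\delta_{jk}|v_j-v_k|\big\},\qquad \mu_S(dv)=b_S\,e^{-h_S(v)}\,dv, \tag{5}$$

where

$$b_S=\beta(\mathbf 1_S)\,\gamma(S)^{\alpha-d}\int_{\mathbb R_+^{S^c}}e^{-g(0_S,\,y)}\,dy .$$

The integral is read as one if $S^c$ is empty. For a nonempty proper subset $T$ of $S$, and for $y\in\mathbb R^C$, let

$$\Delta_{S,C}(T)=\gamma(T)+\sum_{j\in T,\ k\in S\setminus T}\delta_{jk}-\gamma(S)\,1\{C\subseteq T\},\qquad K_C(y)=\sum_{S\in\mathcal S_C}\mu_S\{v_j>y_j,\ j\in C\}.$$

Call $S$ *tight* if $\gamma(S)=1$. Every singleton is tight.

**Proposition 2.** *Let $E$ satisfy (1) with any admissible gauge of the form (2).*

*(a) For every $C$, as $t\to\infty$,*

$$P(E_j>t,\ j\in C)\sim c_C\,t^{\alpha-d}e^{-t/\eta_C}, \tag{6}$$

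*where $\eta_C$ is given by (4) and*

$$c_C=K_C(0)=\sum_{S\in\mathcal S_C}\frac{b_S}{\gamma(S)}\sum_{T_1\subset\dots\subset T_{|S|-1}\subset S}\ \prod_{i=1}^{|S|-1}\frac1{\Delta_{S,C}(T_i)}\in(0,\infty). \tag{7}$$

*The inner sum is over the $|S|!$ chains with $|T_i|=i$, and equals one if $|S|=1$.*

*(b) For every $C$ and $x\in(0,\infty)^C$, with $y_j=\log(c_j/x_j)$, as $u\downarrow0$,*

$$P(U_j<ux_j,\ j\in C)\sim K_C(y)\,u^{1/\eta_C}\{\log(1/u)\}^{(d-\alpha)(1/\eta_C-1)}. \tag{8}$$

*(c) The stable tail dependence function exists, and*

$$\ell(x)=\sum_{S\text{ tight}}\mu_S\{x_je^{v_j}>c_j\text{ for some }j\in S\}. \tag{9}$$

*The maximal tight sets partition $\{1,\dots,d\}$. Every $\chi_C$ exists, and it is positive if and only if $C$ lies within one block of this partition, or equivalently $\eta_C=1$.*

For $\alpha=1$, part (a) contains the expansions of Leonelli and Gamerman, which concern $|C|=1$ and $|C|=d$. The factor $t^{-(d-1)}$ is common to all subsets. Part (c) proves their assertion that the full vector is asymptotically dependent when $G$ contains $(1,\dots,1)$.

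Part (c) also shows that in this family a subset is asymptotically dependent as soon as all its pairs are. Every partition occurs: take $\bar\chi_{jk}=1$ on a spanning tree of each block and zero elsewhere, so that $\gamma(S)$ counts the connected components of $S$.

For $d=2$ and $\bar\chi_{12}=1$, write $\nu=\nu_{12}(1/2)$. Then (7) gives $c_{12}=4\beta(1,1)/(2+\nu)$ and $c_j=\beta(e_j)+c_{12}(1+\nu)/\nu$. If $c_1\ge c_2$, formula (13) below, with $a_1=a_2=\nu/2$, gives

$$\chi_{12}=\frac{c_{12}}{c_1}\Big\{1+\frac{1-(c_2/c_1)^{\nu/2}}{\nu}\Big\}. \tag{10}$$

The lower bound $c_{12}/c_1$ of Leonelli and Gamerman is therefore exact only when $c_1=c_2$.

### 3.3 Limit sets with conical contact

Proposition 2 follows from a result for general gauges. For $z\in M_C$, define the cones

$$\mathcal T_z=\{v\in\mathbb R^d:v_j\ge0\text{ if }z_j=0\},\qquad \mathcal T_{z,C}=\{v\in\mathcal T_z:v_j\ge0\text{ if }j\in C\text{ and }z_j=1\}.$$

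We say that $g$ is *conical for $C$* if $M_C$ is finite and, at every $z\in M_C$,

$$g(z+v)=g(z)+g_z(v)+o(\|v\|)\qquad\text{as }v\to0\text{ in }\mathcal T_z, \tag{11}$$

where $g_z$ is continuous and positively homogeneous of order one on $\mathcal T_z$, and positive on $\mathcal T_{z,C}\setminus\{0\}$. In two dimensions, the pointy limit sets of Lee and Wadsworth (2025) are conical for both singletons.

**Proposition 3.** *Let $E$ satisfy (1).*

*(a) If $g$ is conical for $C$, then $P(E_j>t+y_j,\ j\in C)\sim K_C(y)\,t^{\alpha-d}e^{-t/\eta_C}$ locally uniformly in $y\in\mathbb R^C$, where*

$$K_C(y)=\eta_C^{d-\alpha}\sum_{z\in M_C}\beta(z)\int_{\mathcal T_z}1\{v_j>y_j\text{ for all }j\in C\text{ with }z_j=1\}\,e^{-g_z(v)}\,dv\in(0,\infty). \tag{12}$$

*(b) Suppose that $g$ is conical for every singleton, and put $c_j=K_j(0)$. Then (8) holds for every $C$ for which $g$ is conical, and these include every $C$ with $\eta_C=1$. If $\eta_C<1$, the left side of (8) is $o(u)$. Hence $\ell$ and every $\chi_C$ exist, and $\chi_C>0$ if and only if $\eta_C=1$.*

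*(c) Under the assumption of (b), let $d=2$, $g(1,1)=1$ and $c_1\ge c_2$. With $a_1=g_{(1,1)}(0,-1)$ and $a_2=g_{(1,1)}(-1,0)$,*

$$\chi_{12}=\frac{\beta(1,1)}{c_1}\Big\{\frac1{a_1}+\frac1{1+a_2}-\frac{(c_2/c_1)^{a_1}}{a_1(1+a_1)}\Big\}. \tag{13}$$

Under (2), formula (12) reduces to the function $K_C$ of Section 3.2. When $c_1=c_2$, the two bounds of Lee and Wadsworth (2025, Proposition 1) coincide and agree with (13). Otherwise (13) closes the gap between them.

Like that of Leonelli and Gamerman, the proof uses Laplace's method at a conical minimum (Fulks and Sather, 1961). The idea of magnifying the corner of the limit set and weighing it against the other points of contact with the cube is that of Balkema and Nolde (2012). For constant $\beta$, Propositions 3 and 4 overlap with their criteria, which allow more general radial decay.

### 3.4 General limit sets

When the contact is not conical, $\eta_C=1$ no longer decides the class. Define the cap volumes and their ratio by

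$$V_C(\varepsilon)=\operatorname{vol}\{x\in G:x_j>1-\varepsilon,\ j\in C\},\qquad r_C(\varepsilon)=\frac{V_C(\varepsilon)}{\max_{j\in C}V_j(\varepsilon)}.$$

We say that $V_j$ is *doubling* if $V_j(2\varepsilon)\le2^NV_j(\varepsilon)$ for some $N$ and all $\varepsilon>0$.

**Proposition 4.** *Let $E$ satisfy (1).*

*(a) Suppose that $V_j$ is doubling for every $j\in C$. Then $\bar F_j(t)\asymp t^\alpha V_j(1/t)e^{-t}$ for $j\in C$. The subset $C$ is asymptotically independent if and only if $r_C(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and asymptotically dependent if and only if $\liminf_{\varepsilon\downarrow0}r_C(\varepsilon)>0$.*

*(b) If $G$ is convex, every $V_j$ is doubling. The subset $C$ is asymptotically dependent if there is a constant $A$ such that $1-x_k\le A(1-x_j)$ for all $x\in G$ and $j,k\in C$. Otherwise it is asymptotically independent.*

*(c) If $G$ is subanalytic, every $V_j$ is doubling. For every $C$ there are a rational $\lambda_C$, an integer $k_C\ge0$ and a constant $c>0$ such that*

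$$\operatorname{vol}\{x\in G:x_j>\eta_C(1-\varepsilon),\ j\in C\}\asymp\varepsilon^{\lambda_C}\{\log(1/\varepsilon)\}^{k_C},$$

$$P(E_j>t,\ j\in C)\sim c\,t^{\alpha-\lambda_C}(\log t)^{k_C}e^{-t/\eta_C}.$$

*The limit $\chi_C$ exists. It is positive if and only if $\eta_C=1$ and $(\lambda_j,k_j)=(\lambda_C,k_C)$ for all $j\in C$.*

Parts (a) and (b) require no smoothness and no symmetry. Part (c) covers all semialgebraic limit sets, among them those of piecewise linear gauges with finitely many pieces. In each case the class is the same for all $\alpha$ and $\beta$.

## 4 Exponential margins

Regard $f_0$ as a function on the whole orthant, where it is integrable, and put $H_j(t)=\int_{x_j>t}f_0$. Under (1), $H_j(t)=\bar F_j(t)$ for $t>\bar\rho$. For the pairwise gauge, (6) shows that the margins have the exponential order only when $\alpha=d$. The next result shows that even then they cannot be exact, except for the gauge of independence, and that the obstacle is the boundedness of the threshold.

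**Proposition 5.** *(a) If $E$ satisfies (1) and has standard exponential margins, then $f_0$ is itself a probability density on $\mathbb R_+^d$ with those margins. Under (2), this forces $\alpha=d$ and $\bar\chi_{jk}=0$ for all pairs.*

*(b) Let $g$ be any admissible gauge, and suppose that $\limsup_{t\to\infty}e^tH_j(t)<1$ for every $j$. Choose points $z^{(j)}\in G$ with $z^{(j)}_j=1$, and let $Z$ be the union of the rays $\{sz^{(j)}:s\ge0\}$. Then there are a constant $A$ and a probability density $f^*$ with exactly standard exponential margins such that*

$$f^*(x)=f_0(x)\qquad\text{whenever }\operatorname{dist}(x,Z)>A.$$

*(c) For an admissible gauge (2) with $\alpha=d$ and $\max_jc_j<1$, part (b) applies with $z^{(j)}=e_j$. The density $f^*$ can be chosen so that, under $f^*$ and for all $|C|\ge2$,*

$$\chi_C(q)\sim c_C\,(1-q)^{1/\eta_C-1}.$$

Under $f^*$, the radius in direction $w$ is exactly truncated gamma, with shape $\alpha$ and rate $g(w)$, above the threshold $A/\operatorname{dist}(w,Z)$. This threshold is finite in all but at most $d$ directions. In this sense the question of Lee and Wadsworth (2025, Section 3) has a positive answer. The hypothesis of (b) can be met for every admissible gauge, for instance with $\alpha=1$ and $\beta$ small, since then $H_j(t)\le d\operatorname{vol}(G)(\sup\beta)e^{-t}$.

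In (c) the copula scale and the exponential scale coincide. The ratio $e^tP(E_j>t,\ j\in C)$ therefore tends to $c_C>0$ within each block of Proposition 2, whereas under the STAR model it always tends to zero. For $d=2$, the constants preceding (10) show that every limit in $(0,\nu/(1+\nu))$ is attained when $\beta(e_1)$ and $\beta(e_2)$ are small. Varying $\nu$ gives every value in $(0,1)$.

## 5 Discussion

For the pairwise gauge, admissibility, the decay rates and the dependence classes are all determined by the set function $\gamma$. The grid checks in a sampler can therefore be replaced by finitely many linear inequalities in $\theta$. The classes are constant on the relative interior of each face of the forest polytope, so priors placing mass on these faces would extend the bivariate class priors of Leonelli and Gamerman to $d$ dimensions.

The results have limits. They require a positive, continuous angular weight, and a weight that diverges at a point of contact can change the class (Lee and Wadsworth, 2025, Proposition 2). The volume criterion is proved only under the doubling condition. The density of Proposition 5 has a body defined by a fixed point equation, and we have not developed inference for it.

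## References

Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. *Advances in Applied Probability* 42, 411–432.

Balkema, G. and Nolde, N. (2012). Asymptotic dependence for light-tailed homothetic densities. *Advances in Applied Probability* 44, 506–527.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics* 44, 884–888.

Edmonds, J. (1971). Matroids and the greedy algorithm. *Mathematical Programming* 1, 127–136.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. *Extremes* 22, 623–666.

Fulks, W. and Sather, J. O. (1961). Asymptotics II: Laplace's method for multiple integrals. *Pacific Journal of Mathematics* 11, 185–192.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

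Lee, J. and Wadsworth, J. (2025). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.

Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.

Lion, J.-M. and Rolin, J.-P. (1998). Intégration des fonctions sous-analytiques et volumes des sous-ensembles sous-analytiques. *Annales de l'Institut Fourier* 48, 755–767.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Mackay, E. and Jonathan, P. (2023). Modelling multivariate extremes through angular-radial decomposition of the density function. arXiv:2310.12711.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability* 54, 688–717.

Papastathopoulos, I. and Wadsworth, J. L. (2026). Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239.

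Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B* 86, 1243–1265.

# Supplementary material

## S1 Proofs

Proposition 3 is proved before Proposition 2, which is deduced from it.

### S1.1 Preliminaries

Let $m(dx)=\beta(x)\,dx$. This measure lies between two positive multiples of Lebesgue measure on the orthant, and $m(sB)=s^dm(B)$ for $s>0$. Hence

$$\int_{g>t}f_0=d\,m(G)\int_t^\infty s^{\alpha-1}e^{-s}\,ds. \tag{S1}$$

By continuity of $g$, the set $G$ contains a neighbourhood in the orthant of $sz$ whenever $z\in G$ and $0\le s<1$. Every nonempty relatively open subset of $G$ therefore has positive volume. Each $\bar F_j$ is continuous, and strictly decreasing beyond $\bar\rho$, so its high quantiles are unique, continuous in the level and unbounded.

### S1.2 Proof of Proposition 1

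*A bound on the deficits.* We claim that

$$D_{jk}(a,b)\le\theta_{jk}\min(a,b), \tag{S2}$$

with strict inequality if $\theta_{jk}>0$ and $0<\min(a,b)<\max(a,b)$. In the remaining cases equality is immediate. In the stated case, dropping subscripts, $\tau^{1+\nu}<\tau$ and $(a+b)\tau=(1+\tau)\min(a,b)$, so

$$D(a,b)<\min(a,b)\,\frac{\bar\chi(1+\tau)}{1+\bar\chi\tau}\le\min(a,b)\,\frac{2\bar\chi}{1+\bar\chi}.$$

The last inequality is equivalent to $(1-\tau)(1-\bar\chi)\ge0$.

For $x\in\mathbb R_+^d$ let $S_s=\{j:x_j>s\}$. With $\gamma(\emptyset)=0$, (S2) gives

$$g(x)\ge\|x\|_1-\sum_{j<k}\theta_{jk}\min(x_j,x_k)=\int_0^\infty\gamma(S_s)\,ds. \tag{S3}$$

The right side is the extension of $\gamma$ in the sense of Lovász (1983).

*Admissibility.* If $g$ is admissible, then $\gamma(S)=g(\mathbf 1_S)\ge1$ for nonempty $S$. Conversely, these inequalities and (S3) give $g(x)\ge\|x\|_\infty$, and $g(e_j)=1$ always holds.

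*Minimizers.* Let $\gamma^*$ be the minimum in (4) and let $x\in Q_C$. Since $S_s\supseteq C$ for $s<1$, (S3) gives

$$g(x)\ge\gamma^*+\|x\|_\infty-1\ge\gamma^*.$$

Equality holds at $\mathbf 1_S$ for every $S\in\mathcal S_C$, which proves (4).

Suppose that $g(x)=\gamma^*$. Then $\|x\|_\infty=1$ and (S2) is an equality for every pair. Moreover $\gamma(S_s)=\gamma^*$ for all $s\in[0,1)$, because this is a right-continuous step function of $s$. Put $S=\{j:x_j=1\}$ and $T=\{j:0<x_j<1\}$. Both $S$ and $S\cup T$ occur among these sets $S_s$. Equality in (S2) forces $\theta_{jk}=0$ for $j\in S$ and $k\in T$, so

$$\gamma^*=\gamma(S\cup T)=\gamma(S)+\gamma(T)=\gamma^*+\gamma(T).$$

Thus $T$ is empty, and $x=\mathbf 1_S$ with $S\in\mathcal S_C$. ∎

### S1.3 Proof of Proposition 3

*Linear growth.* Write $\eta=\eta_C$ and $M=M_C$. There is $\kappa>0$ such that

$$g(x)\ge1/\eta+\kappa\operatorname{dist}(x,M),\qquad x\in Q_C. \tag{S4}$$

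Near $z\in M$ this follows from (11), since $Q_C-z\subseteq\mathcal T_{z,C}$ and $g_z$ has a positive minimum on the unit vectors of that cone. For large $x$ it follows from $g(x)\ge\|x\|_\infty$. On the remaining compact set, $g-1/\eta$ is continuous and positive.

*Part (a).* Let $y(t)\to y$, with $\|y(t)\|_\infty\le A$. The region $\{x\in\mathbb R_+^d:x_j>t+y_j(t),\ j\in C\}$ is contained in $(t-A)Q_C$, and (1) holds on it for large $t$. Divide it into cells according to the nearest point of $tM$, and write $x=tz+v$ in the cell of $tz$. By (S4) and homogeneity,

$$g(x)\ge(t-A)/\eta+\kappa\operatorname{dist}\{x,(t-A)M\}\ge t/\eta+\kappa\|v\|-A',$$

with $A'$ independent of $t$ and $x$. For large $t$, the value $g(z+v/t)$ lies between $1/2$ and a constant multiple of $1+\|v\|$. Consequently

$$t^{d-\alpha}e^{t/\eta}f_0(tz+v)=\beta(z+v/t)\,g(z+v/t)^{\alpha-d}\exp\big[-t\{g(z+v/t)-g(z)\}\big]$$

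is bounded on the cell by a constant multiple of $(1+\|v\|)^\alpha e^{-\kappa\|v\|}$. By (11), it converges to $\beta(z)\eta^{d-\alpha}e^{-g_z(v)}$ for each $v\in\mathcal T_z$.

As a function of $v$, the indicator of the cell converges almost everywhere to that of the region of integration in (12). Dominated convergence gives the limit $K_C(y)$ and shows that it is finite. It is positive because the region has positive volume. As $y(t)\to y$ was arbitrary, the convergence is locally uniform.

*Part (b).* For small $u$, let $t$ be the large solution of $t^{\alpha-d}e^{-t}=u$, so that $t\sim\log(1/u)$. By (a), $\bar F_j(t+y)/u\to c_je^{-y}$ for every $y$. By monotonicity, the level at which $\bar F_j$ equals $ux_j$ is $t+\log(c_j/x_j)+o(1)$. If $g$ is conical for $C$, then (a) gives (8), because

$$t^{\alpha-d}e^{-t/\eta_C}=u^{1/\eta_C}\,t^{(d-\alpha)(1/\eta_C-1)}.$$

If $\eta_C=1$ and $j\in C$, then $M_C\subseteq M_j$ and $\mathcal T_{z,C}\subseteq\mathcal T_{z,j}$, so $g$ is conical for $C$. If $\eta_C<1$, the event in (8) implies $g(E)>t/\eta_C-O(1)$, which has probability $o(u)$ by (S1). The existence of $\ell$ follows by inclusion and exclusion.

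*Part (c).* Let $z=(1,1)$. The slopes $a_1$ and $a_2$ are positive because $(0,-1)\in\mathcal T_{z,1}$ and $(-1,0)\in\mathcal T_{z,2}$. Homogeneity of $g$ gives $g_z(v+sz)=g_z(v)+s$ for real $s$, so

$$g_z(v)=v_1+a_1(v_1-v_2)_++(1+a_2)(v_2-v_1)_+.$$

The integral of $e^{-g_z}$ over $\{v_1>\log c_1\}$ is $c_1^{-1}\{1/a_1+1/(1+a_2)\}$. On the part where $v_2\le\log c_2$ we have $v_1>v_2$, so that part contributes

$$\int_{\log c_1}^\infty e^{-(1+a_1)v_1}\,dv_1\int_{-\infty}^{\log c_2}e^{a_1v_2}\,dv_2=\frac{(c_2/c_1)^{a_1}}{c_1a_1(1+a_1)}.$$

By (b), $\chi_{12}$ is $\beta(1,1)$ times the difference, which is (13). ∎

### S1.4 Proof of Proposition 2

*Expansion at a minimizer.* By Proposition 1, $M_C$ consists of the points $z=\mathbf 1_S$ with $S\in\mathcal S_C$. Let $v\to0$ in $\mathcal T_z$. There are three kinds of pairs.

If $j,k\in S$, then $\tau=1-|v_j-v_k|+o(\|v\|)$. By continuity of $\nu_{jk}$,

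$$\tau^{1+\nu_{jk}(w)}=1-\{1+\nu_{jk}(1/2)\}|v_j-v_k|+o(\|v\|).$$

At $s=1$, the map $s\mapsto\bar\chi s/(1+\bar\chi s)$ has value $\theta/2$ and derivative $\bar\chi/(1+\bar\chi)^2$. Using $v_j+v_k=2\min(v_j,v_k)+|v_j-v_k|$, we obtain

$$D_{jk}(1+v_j,1+v_k)=\theta_{jk}+\theta_{jk}\min(v_j,v_k)-\delta_{jk}|v_j-v_k|+o(\|v\|).$$

If exactly one of $j,k$ lies in $S$, then $\tau=O(\|v\|)$, and the deficit is $o(\|v\|)$ because $\min\nu_{jk}>0$. If neither lies in $S$, the deficit is $D_{jk}(v_j,v_k)$. Hence (11) holds with

$$g_z(v)=h_S(v_S)+g(0_S,v_{S^c}). \tag{S5}$$

*Positivity.* Let $n=|S|$. Fix an ordering $\pi_1,\dots,\pi_n$ of $S$, and put $T_i=\{\pi_1,\dots,\pi_i\}$. On the cone $v_{\pi_1}\ge\dots\ge v_{\pi_n}$, use the coordinates

$$s_i=v_{\pi_i}-v_{\pi_{i+1}}\ge0\quad(1\le i<n),\qquad s_0=\min_{j\in C}v_j=v_{\pi_n}+\sum_{1\le i<n,\ C\subseteq T_i}s_i.$$

This change of variables is linear with unit Jacobian. The function $h_S$ is linear on the cone, and $v_S=v_{\pi_n}\mathbf 1_S+\sum_{i=1}^{n-1}s_i\mathbf 1_{T_i}$. Also $h_S(\mathbf 1_T)=\gamma(T)+\sum_{j\in T,\,k\in S\setminus T}\delta_{jk}$. Therefore

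$$h_S(v_S)=\gamma(S)\,s_0+\sum_{i=1}^{n-1}\Delta_{S,C}(T_i)\,s_i. \tag{S6}$$

We show that $\Delta_{S,C}(T)>0$ for every nonempty proper subset $T$ of $S$. If $C\not\subseteq T$, it is at least $\gamma(T)\ge1$. If $C\subseteq T$, then $\gamma(T)\ge\gamma(S)$ because $S\in\mathcal S_C$, so $\Delta_{S,C}(T)\ge0$. Equality would require $\gamma(T)=\gamma(S)$ and $\delta_{jk}=0$, hence $\theta_{jk}=0$, for all $j\in T$ and $k\in S\setminus T$. But then $\gamma(S)=\gamma(T)+\gamma(S\setminus T)\ge\gamma(T)+1$, a contradiction.

On $\mathcal T_{z,C}$ we have $s_0\ge0$. Thus (S5), (S6) and admissibility show that $g_z(v)>0$ there unless $v=0$. So $g$ is conical for every $C$.

*Parts (a) and (b).* Apply Proposition 3. By (S5), integrating out $v_{S^c}$ turns (12) into the function $K_C$ of Section 3.2, which gives (6) and (8). Integrating $e^{-h_S}$ over $s_0,\dots,s_{n-1}>0$ by means of (S6), and summing over the orderings, gives (7).

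*Part (c).* By (4) and (8),

$$\frac{P(U_j<ux_j,\ j\in C)}u\longrightarrow\sum_{S\supseteq C,\ S\text{ tight}}\mu_S\{x_je^{v_j}>c_j,\ j\in C\}.$$

The limit is positive exactly when $C$ lies in a tight set, which by (4) means $\eta_C=1$. Inclusion and exclusion over $C$, followed by an exchange of the two finite sums, gives (9).

If tight sets $S$ and $T$ intersect, then, since $\theta_{jk}\ge0$,

$$2\le\gamma(S\cup T)+\gamma(S\cap T)\le\gamma(S)+\gamma(T)=2.$$

So $S\cup T$ is tight, and distinct maximal tight sets are disjoint. They cover $\{1,\dots,d\}$ because singletons are tight. ∎

### S1.5 Proof of Proposition 4

*Slicing.* As in Balkema and Nolde (2010), we decompose the density into scaled copies of $G$. For levels $t_j$, $j\in C$, write $t^-=\min_jt_j$ and $t^+=\max_jt_j$. On $\{x_j>t_j,\ j\in C\}$ we have $g(x)>t^+$. Moreover $r^{\alpha-d}e^{-r}\sim\int_r^\infty s^{\alpha-d}e^{-s}ds$ as $r\to\infty$. Fubini's theorem then gives, uniformly as $t^-\to\infty$,

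$$P(E_j>t_j,\ j\in C)\sim\int_{t^+}^\infty s^\alpha e^{-s}\,m\{x\in G:x_j>t_j/s,\ j\in C\}\,ds. \tag{S7}$$

If $s=t^-+y$ with $y\ge0$, then $1-t_j/s\le y/t^-$. If $s\ge t^++2\ge4$, then $1-t_j/s\ge1/t^+$. So for a constant $A_0$ and large $t^-$,

$$P(E_j>t_j,\ j\in C)\ge A_0^{-1}(t^+)^\alpha e^{-t^+}V_C(1/t^+), \tag{S8}$$

$$P(E_j>t_j,\ j\in C)\le A_0(t^-)^\alpha e^{-t^-}\int_{t^+-t^-}^\infty(1+y)^\alpha e^{-y}\,V_C(y/t^-)\,dy. \tag{S9}$$

*Part (a).* Doubling implies

$$V_j(y\varepsilon)\le\{2(1+y)\}^NV_j(\varepsilon),\qquad y,\varepsilon>0. \tag{S10}$$

For a singleton, (S8) to (S10) give $\bar F_j(t)\asymp t^\alpha e^{-t}V_j(1/t)$.

Now let $t_j$ be the $q$-quantile of $E_j$. Then $1-q=\max_{j\in C}\bar F_j(t^+)=\min_{j\in C}\bar F_j(t^-)$, so

$$1-q\asymp(t^+)^\alpha e^{-t^+}\max_{j\in C}V_j(1/t^+),\qquad 1-q\asymp(t^-)^\alpha e^{-t^-}\min_{j\in C}V_j(1/t^-). \tag{S11}$$

By (S8) and the first relation, $\chi_C(q)$ is at least a positive multiple of $r_C(1/t^+)$.

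For an upper bound, fix $L\ge1$ and split the integral in (S9) at $L$. By $V_C\le\min_{j\in C}V_j$, (S10) and the second relation in (S11), the part with $y>L$ contributes at most $\epsilon_L$ to $\chi_C(q)$. Here $\epsilon_L$ does not depend on $q$, and $\epsilon_L\to0$ as $L\to\infty$.

The part with $y\le L$ is present only if $t^+-t^-\le L$. In that case the first relation in (S11) and (S10) show that $1-q$ is at least a positive multiple, depending on $L$, of $(t^-)^\alpha e^{-t^-}\max_{j\in C}V_j(L/t^-)$. Thus, for constants $A_1$ and $A(L)$ and all $q$ near one,

$$A_1^{-1}\,r_C(1/t^+)\le\chi_C(q)\le A(L)\,r_C(L/t^-)+\epsilon_L .$$

Both $t^-$ and $t^+$ increase continuously to infinity as $q\to1$. Since $L$ can be taken arbitrarily large, both equivalences follow.

*Part (b).* Take $z\in G$ with $z_j=1$. The map $x\mapsto(x+z)/2$ sends the $j$th cap of depth $2\varepsilon$ into that of depth $\varepsilon$, so $V_j(2\varepsilon)\le2^dV_j(\varepsilon)$.

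If the stated constant exists, we may take $A\ge1$, and $V_C(\varepsilon)\ge V_j(\varepsilon/A)$ for all $j\in C$. By (S10), $\liminf r_C>0$, and (a) gives asymptotic dependence.

Otherwise there are $j,k\in C$ such that, for every $A>1$, some $y\in G$ satisfies $1-y_k>A(1-y_j)$. If no point $z\in G$ has $z_j=z_k=1$, compactness gives $V_C(\varepsilon)=0$ for small $\varepsilon$. If there is such a point, then for small $\varepsilon$ the segment from $z$ to $y$ contains a point $y'$ with $1-y'_k=A\varepsilon$ and $1-y'_j<\varepsilon$.

For $s\in(1-\varepsilon,1)$, let $a(s)$ be the $(d-1)$-dimensional volume of the section $\{x\in G:x_j>1-\varepsilon,\ x_k=s\}$. The two cones over this section with apexes $z$ and $y'$ lie on opposite sides of it, and both lie in the convex cap $\{x\in G:x_j>1-\varepsilon\}$. Hence $a(s)A\varepsilon/d\le V_j(\varepsilon)$. Integrating over $s$ gives $r_C(\varepsilon)\le d/A$ for small $\varepsilon$. In both cases $r_C\to0$, and (a) gives asymptotic independence.

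*Part (c): volumes.* We use the following theorem (Lion and Rolin, 1998; Comte et al., 2000). If a globally subanalytic subset of $\mathbb R\times\mathbb R^d$ has bounded fibres $B_\varepsilon$, then $\operatorname{vol}(B_\varepsilon)$ is a polynomial in finitely many globally subanalytic functions of $\varepsilon$ and their logarithms.

Globally subanalytic functions of one variable have convergent Puiseux expansions at $0+$. So $\operatorname{vol}(B_\varepsilon)$ either vanishes for small $\varepsilon$ or is asymptotic to a positive multiple of $\varepsilon^\lambda\{\log(1/\varepsilon)\}^k$, with $\lambda$ rational and $k\ge0$ an integer. This applies to all caps below, because a compact subanalytic set is globally subanalytic.

The same asymptotic form holds for $m(B_\varepsilon)$, with another constant. To see this, partition the orthant into finitely many polyhedral cones, on each of which $\beta$ varies by less than a given $\epsilon>0$. By the theorem, the fraction of $\operatorname{vol}(B_\varepsilon)$ in each cone converges. The upper and lower limits of $m(B_\varepsilon)/\operatorname{vol}(B_\varepsilon)$ therefore differ by at most $\epsilon$, and so they agree.

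*Part (c): decay.* The function $W(\varepsilon)=m\{x\in G:x_j>\eta_C(1-\varepsilon),\ j\in C\}$ is positive by Section S1.1, so it has this asymptotic form, with exponents $(\lambda_C,k_C)$. Being also bounded and nondecreasing, it is doubling. In particular each $V_j$ is doubling. With $T=t/\eta_C$, (S7) and dominated convergence give

$$P(E_j>t,\ j\in C)\sim T^\alpha e^{-T}\int_0^\infty\Big(1+\frac yT\Big)^\alpha e^{-y}\,W\Big(\frac y{T+y}\Big)\,dy\sim\Gamma(1+\lambda_C)\,T^\alpha e^{-T}W(1/T),$$

which is the stated decay.

*Part (c): the copula.* If $\eta_C<1$, then $V_C(\varepsilon)=0$ for small $\varepsilon$. If $\eta_C=1$ and the exponents of $C$ differ from those of some $j\in C$, then $V_C\le V_j$ forces $V_C/V_j\to0$. In both cases $\chi_C=0$ by (a).

Otherwise $V_C$ and all $V_j$, $j\in C$, are of the order of $\omega(\varepsilon)=\varepsilon^{\lambda_C}\{\log(1/\varepsilon)\}^{k_C}$. For $a\in(0,\infty)^C$, the limit

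$$\varphi(a)=\lim_{\varepsilon\downarrow0}\frac{m\{x\in G:1-x_j<a_j\varepsilon,\ j\in C\}}{\omega(\varepsilon)}$$

exists in $(0,\infty)$. Indeed, the numerator has the asymptotic form above, and it lies between positive multiples of $V_C(\varepsilon\min_ja_j)$ and $V_C(\varepsilon\max_ja_j)$. The function $\varphi$ is nondecreasing and homogeneous of order $\lambda_C$, hence continuous. By monotonicity, the limit is unchanged if $a$ is replaced by $a+o(1)$.

Let $t$ be the large solution of $t^\alpha e^{-t}\omega(1/t)=1-q$. By the marginal decay just proved, the $q$-quantiles are $t_j=t+y_j+o(1)$ for constants $y_j$. Substituting $s=t+y$ in (S7), with domination from (S10), gives

$$\chi_C(q)\longrightarrow\int_{\max_jy_j}^\infty e^{-y}\,\varphi\{(y-y_j)_{j\in C}\}\,dy>0. \qquad ∎$$

### S1.6 Proof of Proposition 5

Relations between densities are understood almost everywhere. The substitution $x=ty$ gives

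$$H_j(t)=t^\alpha\int_{Q_j}\beta(y)\,g(y)^{\alpha-d}e^{-tg(y)}\,dy,\qquad t>0. \tag{S12}$$

*Part (a).* The integral in (S12) is a Laplace transform that is finite for all $t>0$, so $H_j$ is real analytic on $(0,\infty)$. It equals $e^{-t}$ for $t>\bar\rho$, and hence for all $t>0$. Thus $f_0$ is the density of a vector $X$ with standard exponential margins.

Under (2), Proposition 2(a) forces $\alpha=d$. By (S1), $g(X)$ is then gamma distributed with mean $d$, which is also the mean of $\|X\|_1$. So $\sum_{j<k}D_{jk}(X_j,X_k)$ has mean zero. Each deficit is nonnegative, and is positive on the open orthant if $\bar\chi_{jk}>0$. Hence every $\bar\chi_{jk}$ vanishes.

*Part (b): truncation.* The $j$th marginal density of $f_0$ is $-H_j'$. By (S12), $-H_j'(t)/H_j(t)+\alpha/t$ is the mean of $g$ under the probability density on $Q_j$ proportional to $\beta g^{\alpha-d}e^{-tg}$. As $t\to\infty$, this mean tends to the essential infimum of $g$ on $Q_j$, which is one. The hypothesis therefore gives $\epsilon\in(0,1)$ and $t_0\ge1$ such that

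$$-H_j'(t)\le(1-\epsilon)e^{-t}\qquad\text{for all }t\ge t_0\text{ and all }j.$$

Let $f_1=f_0\,1\{\|x\|_\infty>\rho_0\}$, with $\rho_0>t_0$. For $\|x\|_\infty\ge1$, $f_0(x)$ is at most a constant multiple of $e^{-\|x\|_\infty/2}$. So the marginal densities $f_{1j}$ of $f_1$ tend to zero uniformly on $[0,t_0]$ as $\rho_0\to\infty$. For large $\rho_0$, the missing marginal densities $p_j(t)=e^{-t}-f_{1j}(t)$ then satisfy

$$\epsilon e^{-t}\le p_j(t)\le e^{-t},\qquad t>0. \tag{S13}$$

*Part (b): mass along the rays.* Choose $L\ge1$ with $(d-1)e^{1-L}\le\epsilon$. For a function $\psi$ vanishing on $[0,L]$, put $\|\psi\|_*=\operatorname{ess\,sup}_te^t|\psi(t)|$ and

$$\Psi_j[\psi](x)=\psi(x_j)\prod_{k\ne j}1\big\{0<x_k-(z^{(j)}_kx_j-L)_+<1\big\}.$$

On its support $\|x-x_jz^{(j)}\|_\infty\le L$, and its $j$th marginal is $\psi$. For $k\ne j$, its $k$th marginal is

$$\mathcal K_{jk}\psi(s)=\int_L^\infty\psi(t)\,1\big\{s-1<(z^{(j)}_kt-L)_+<s\big\}\,dt.$$

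The integrand vanishes unless $t>L+s-1$. For $s\le1$ this holds because $t>L$, and for $s>1$ because $z^{(j)}_k\le1$. Hence

$$|\mathcal K_{jk}\psi(s)|\le e^{1-L}\|\psi\|_*\,e^{-s},\qquad s>0. \tag{S14}$$

Consider the tuples $(\psi_1,\dots,\psi_d)$ vanishing on $[0,L]$ with $0\le\psi_j(t)\le e^{-t}$. They form a complete metric space under the norm $\max_j\|\psi_j\|_*$. By (S13) and (S14), the map

$$\psi_k\longmapsto\Big(p_k-\sum_{j\ne k}\mathcal K_{jk}\psi_j\Big)1_{(L,\infty)},\qquad k=1,\dots,d,$$

sends this space into itself and is a contraction with constant $\epsilon$. Let $(\psi_j)$ be its fixed point, and put

$$f_2=f_1+\sum_j\Psi_j[\psi_j],\qquad \zeta_k=\Big(p_k-\sum_{j\ne k}\mathcal K_{jk}\psi_j\Big)1_{[0,L]}.$$

Then $f_2\ge0$, and $\zeta_k\ge0$ by (S13) and (S14). The $k$th marginal density of $f_2$ is $e^{-t}-\zeta_k(t)$.

*Part (b): the remainder.* All the $\zeta_k$ have the same integral $\zeta=1-\int f_2$. Put

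$$f^*(x)=f_2(x)+\zeta^{1-d}\prod_{k=1}^d\zeta_k(x_k),$$

omitting the last term if $\zeta=0$. This function is nonnegative and has standard exponential margins. It differs from $f_0$ only on the cube $[0,\max(\rho_0,L)]^d$ and on the supports of the $\Psi_j[\psi_j]$. All these sets lie within a bounded distance of $Z$.

*Part (c).* Since $f_0$ is integrable, it agrees with some probability density outside a bounded set, so Proposition 2(a) applies to its tail integrals. Thus $e^tH_j(t)\to c_j<1$, and (b) applies.

With $z^{(j)}=e_j$, all coordinates except the $j$th are at most one on the support of $\Psi_j[\psi_j]$. For $|C|\ge2$ and large $t$, we therefore have $f^*=f_0$ on $\{x_j>t,\ j\in C\}$. By (6), this set has probability asymptotic to $c_Ce^{-t/\eta_C}$. Every $q$-quantile under $f^*$ equals $-\log(1-q)$, and the result follows. ∎
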